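\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hT}{\hat{T}}
\newcommand{\inner}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Analysis of Tensor Power Iteration \\ in the Overcomplete Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anandkumar, Ge and Janzamin showed that power iteration on a noisy third order tensor with $k=o(d^{1.5})$ random components in $\R^d$ recovers a component in $O(\log\log d)$ steps from initial correlation $d^{\beta}\sqrt{k}/d$. Their proof follows the conditional law of the components through the iterations. We give a short, self-contained proof that does not. We remove the target component from the tensor and show, by a leave-one-out recursion for a single scalar, that the resulting iteration decays doubly exponentially. A deterministic induction then adds back the target and the noise together. The only probabilistic tools are Bernstein's inequality and standard estimates for a random unit vector. The same proof allows rank up to $d^2/\operatorname{polylog} d$ and initial correlation down to $\operatorname{polylog}(d)\sqrt{k}/d$. For constant $\beta$, it shows that a constant number of steps is enough.
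\end{abstract}

\section{Introduction}

A CP decomposition expresses a symmetric tensor $T\in\R^{d\times d\times d}$ through unit vectors $a_j$ and weights $\lambda_j$ as
\begin{equation}\label{eqn:cp}
T=\sum_{j\in[k]}\lambda_j\, a_j\otimes a_j\otimes a_j .
\end{equation}
Given a perturbed copy $\hT=T+E$, a basic way to search for a component $a_j$ is the \emph{tensor power iteration}
\begin{equation}\label{eqn:power}
x_{t+1}=\frac{\hT(I,x_t,x_t)}{\|\hT(I,x_t,x_t)\|},\qquad t=0,1,2,\dotsc
\end{equation}
The notation is explained in Section~\ref{sec:notation}.

For orthogonal components this iteration is well understood, and linearly independent components can be made orthogonal by whitening \citep{AGHKT}. No such reduction exists in the \emph{overcomplete} regime $k>d$. There, \citet{AGJ} proved that the iteration succeeds on random components even when its initial correlation with the target tends to zero. The difficulty is that every iterate after $x_0$ depends on all the components. They handled it by computing the conditional distribution of the components after each half-step. The purpose of this paper is to prove their theorem by a simpler route.

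\subsection{Summary of results}\label{sec:summary}

Call the target component $a_1$. Let $d,k\ge2$, let $\kappa\ge1$ be a bound on the ratio of the weights, and put
\[
\sigma:=\frac{\sqrt{\max\{k,d\}}}{d},\qquad L:=500\,\kappa\log d .
\]

\begin{theorem}[Convergence from a weak initialization]\label{thm:main}
Fix unit vectors $a_1,x_0\in\R^d$ and weights with $\lambda_1\ne0$ and $|\lambda_j|\le\kappa|\lambda_1|$ for all $j$. Let $a_2,\dotsc,a_k$ be independent and uniform on the unit sphere. Suppose that
\begin{equation}\label{eqn:init}
|\inner{x_0,a_1}|\ \ge\ \alpha:=d^{\beta}\sigma,\qquad\text{where}\quad d^{\beta}\ge L^4 .
\end{equation}
Then the following holds with probability at least $1-d^{-\log d}$. For every tensor $E$ with $\|E\|\le|\lambda_1|\,\alpha^2/L^2$, the iteration \eqref{eqn:power} is well defined and
\[
|\inner{x_t,a_1}|\ge1-\frac1{L^2}\qquad\text{for all } t\ge\log_2\Bigl(1+\frac2\beta\Bigr).
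\]
\end{theorem}

By conditioning, $(a_1,x_0)$ may be any random pair independent of $a_2,\dotsc,a_k$. The perturbation $E$ need not be symmetric and may depend on everything else.

\paragraph{The theorem of Anandkumar, Ge and Janzamin:}
Theorem~1 of \citet{AGJ} concerns overcomplete tensors with $k=o(d^{1.5})$, weights of constant order, a constant $\beta>0$, and $\|E\|=o(k/d^2)$. It asserts that for any fixed $\gamma>0$, the correlation is at least $1-\gamma$ after $\Theta(\log\log d)$ steps, with high probability.

This follows from Theorem~\ref{thm:main}. In that setting $\sigma=\sqrt k/d$ and $L=O(\log d)$, so $d^\beta\ge L^4$ and $L^{-2}\le\gamma$ for large $d$. The noise is admissible because $\alpha^2/L^2\ge L^6k/d^2$. Finally, \eqref{eqn:init} gives $1+2/\beta\le\log d$, so every $t\ge\log_2\log d$ is covered. Their extension to $\beta\ge(\log d)^{-c}$ follows in the same way, for any $c<1$.

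We have made explicit two conventions that their proof uses: $x_0$ is independent of the other components, and $k\ge d$ (for smaller $k$, the threshold must involve $\max\{k,d\}$). Section~\ref{sec:conventions} explains why neither can be dropped.

Theorem~\ref{thm:main} also gives more. The rank is restricted only through $\alpha\le1$, which permits $k$ up to $d^2/L^8$. The factor $d^\beta$ may be polylogarithmic, the admissible noise grows with $\alpha$, and for constant $\beta$ the number of steps does not depend on $d$.

\paragraph{What is simpler:}
The original proof maintains four groups of induction hypotheses, governed by five sequences of parameters. It needs anti-concentration to show that each iterate has a substantial new direction, and it treats the noise by a further induction that relies on restricted isometry. Our proof has no conditional distributions, no orthogonalization of iterates and no anti-concentration. Randomness enters only through two concentration statements, Lemmas~\ref{lem:slice} and~\ref{lem:incoherence}. The rest consists of two short deterministic inductions, which cover general weights, the noise and all times $t$ at once.

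\subsection{Related work}

\paragraph{Power iteration on random tensors:}
The closest work is \citet{AGJ}, whose conditioning method comes from the analysis of approximate message passing \citep{BM}. We know of no other proof of their theorem. Local convergence from a constant correlation was shown in \citet{AGJlocal}. \citet{SV} prove convergence from a random start when $k=o(d)$. \citet{WZ} extend Gaussian conditioning to polynomially many steps, and use it to prove lower bounds for randomly started iteration on even order tensors. Without a warm start, polynomial time algorithms are known up to rank about $d^{1.5}$ \citep{MSS}, and subexponential time algorithms beyond it \citep{JMX}. Our larger range of ranks relies on the warm start.

\paragraph{Sources of the techniques:}
Two ideas come from the noise analysis of \citet{AGJ}. One is to measure a vector by its largest correlation with a component. The other is to bound the slices of the tensor in such a norm by Bernstein's inequality and a net; see also \citet{AGJsample}. Their bound is $\tilde O(\sqrt{k/d})\max_{j\ge2}|\inner{a_j,x}|$. Our Lemma~\ref{lem:slice} replaces the factor $\sqrt{k/d}$ by an additive Euclidean term. This lets the same inequality control both incoherent vectors and small arbitrary errors.

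Leave-one-out sequences are an established way to decouple an iteration from its data. They were used by \citet{ZB} for the generalized power method, by \citet{MWCC} for gradient descent, and by \citet{CLPC} for tensor completion. Signal-free dynamics appear in the study of Langevin dynamics for tensor PCA \citep{BGJ,DS}. Our contribution is to apply leave-one-out to the \emph{unnormalized, signal-free} power iteration, where it reduces to the inequality $e_{t+1}\le7Le_t^2$, and to recover the true iteration from it.

\subsection{Notation and tensor preliminaries}\label{sec:notation}

We write $[k]=\{1,\dotsc,k\}$. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm on vectors. For a third order tensor $M$, let $M(x,y,z)=\sum_{i,j,l}M_{ijl}x_iy_jz_l$, and let $\|M\|$ be the maximum of $|M(x,y,z)|$ over unit vectors. The vector $M(I,x,y)$ is defined by $\inner{z,M(I,x,y)}=M(z,x,y)$, and we abbreviate it to $M(x,y)$.

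We use three standard facts. First, if $a$ is uniform on the unit sphere of $\R^n$ and $v$ is a fixed unit vector, then for integers $p\ge1$ and real $s>0$,
\begin{equation}\label{eqn:sphere}
\E\inner{a,v}^{2p}\le\frac{(2p-1)!!}{n^p},\qquad \Pr\bigl[|\inner{a,v}|>s\bigr]\le2e^{-ns^2/2}.
\end{equation}
Second, for $0<\varepsilon\le1$ this sphere has an $\varepsilon$-net of size at most $(3/\varepsilon)^n$. The third is Bernstein's inequality \citep[Theorem~2.10]{BLM}. If $\xi_j$ are independent and centered, and $\sum_j\E|\xi_j|^p\le\frac{p!}{2}Vb^{p-2}$ for all integers $p\ge2$, then for $s>0$,
\begin{equation}\label{eqn:bernstein}
\Pr\Bigl[\Bigl|\sum\nolimits_j\xi_j\Bigr|>\sqrt{2Vs}+bs\Bigr]\le2e^{-s}.
\end{equation}

Section~\ref{sec:learning} applies the theorem to mixture models. Section~\ref{sec:outline} states four lemmas and deduces Theorem~\ref{thm:main} from them. The lemmas are proved in the Appendix.

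\section{Application to multiview mixture models}\label{sec:learning}

In a multiview mixture, a hidden state $j$ is drawn with probability $\lambda_j$. We then observe three views $y_l=a_j+\eta_l$, where the centered noise vectors $\eta_l$ are independent of each other, of the state and of the components. The moment $\E[y_1\otimes y_2\otimes y_3]$ is the tensor \eqref{eqn:cp}. Following \citet{AGJ}, we start the iteration at an observed view.

\begin{corollary}[Initialization by a sample]
Let $a_1,\dotsc,a_k$ be independent and uniform on the unit sphere, and let $\lambda_{\max}/\lambda_{\min}\le\kappa$. Suppose that $d^\beta\ge L^4$ and $\alpha=d^\beta\sigma\le1/4$. Let $y=a_1+\eta$, where $\eta$ is independent of the components and $\|\eta\|\le1/(4\alpha)$. Then the conclusion of Theorem~\ref{thm:main} holds for $x_0=y/\|y\|$ with probability at least $1-2d^{-\log d}$.
\end{corollary}

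\begin{proof}
By \eqref{eqn:sphere}, $|\inner{\eta,a_1}|\le L\sigma\|\eta\|\le1/2$ except with probability $2e^{-L^2/2}\le d^{-\log d}$. Since $\|y\|\le1/(2\alpha)$, we then have $\inner{x_0,a_1}\ge\alpha$. Condition on $(a_1,\eta)$ and apply Theorem~\ref{thm:main}.
\end{proof}

The theorem holds for all small $E$ simultaneously, so $\hT$ may be an empirical moment computed from data that include $y$.

\section{Proof Outline}\label{sec:outline}

Dividing $\hT$ by $\lambda_1$ changes the iterates only by signs, so we assume $\lambda_1=1$. Put
\[
\delta:=\frac{L\sigma}{\alpha}=Ld^{-\beta},\qquad q:=14L\delta .
\]
From \eqref{eqn:init}, $\alpha\le1$ and $\sigma\ge d^{-1/2}$ we obtain
\begin{equation}\label{eqn:params}
k\le d^2,\qquad d\ge L^8,\qquad L\sigma\le\delta\le L^{-3},\qquad q\le L^3d^{-\beta}\le d^{-\beta/4}<1 .
\end{equation}
Remove the target from the tensor, and define a norm adapted to what is left:
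\[
S:=\sum_{j\ge2}\lambda_j\,a_j\otimes a_j\otimes a_j,\qquad
\|x\|_*:=\max\Bigl\{\sigma\|x\|,\ \max_{j\ge2}|\inner{a_j,x}|\Bigr\}.
\]
Note that $\|x\|_*\le\|x\|$. The only uniform estimate we need is the following.

\begin{lemma}[Norms of slices]\label{lem:slice}
With probability at least $1-2d^{1-d}$,
\begin{equation}\label{eqn:slice}
\|S(x,y)\|\le L\,\|x\|_*\,\|y\|\qquad\text{for all }x,y\in\R^d .
\end{equation}
\end{lemma}

\subsection{The iteration without the target}

Write $x_0/\inner{x_0,a_1}=a_1+w_0$. Then $w_0\perp a_1$ and $\|w_0\|\le1/\alpha$. The \emph{null orbit} is the unnormalized sequence
\[
w_{t+1}:=S(w_t,w_t).
\]
Although $w_0$ may be long, $\sigma\|w_0\|$ is small. By \eqref{eqn:slice}, the orbit therefore shrinks as long as it stays nearly orthogonal to every component.

To verify this near-orthogonality, for $i\ge2$ let $w_t^{[i]}$ be the orbit of the same $w_0$ under $S-\lambda_i\,a_i\otimes a_i\otimes a_i$. Since $a_1$ is already absent from $S$, we set $w^{[1]}_t:=w_t$. In each case, $a_i$ plays no part in generating $w_t^{[i]}$.

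\begin{lemma}[Correlation with an omitted component]\label{lem:incoherence}
With probability at least $1-6ke^{-L^2/4}$,
\begin{equation}\label{eqn:incoherence}
\|a_1\|_*\le L\sigma,\qquad\text{and}\qquad
|\inner{a_i,w_t^{[i]}}|\le2^tL\sigma\,\|w_t^{[i]}\|\quad\text{for all }i\in[k],\ t\ge0 .
\end{equation}
\end{lemma}

The factor $2^t$ pays for a union bound over all times. From here on the argument is deterministic.

\begin{lemma}[Decay of the null orbit]\label{lem:null}
If \eqref{eqn:slice} and \eqref{eqn:incoherence} hold, then for all $t\ge0$,
\[
\max\bigl\{\|w_t\|_*,\ |\inner{a_1,w_t}|,\ L\sigma\|w_t\|\bigr\}\le\delta\,(7L\delta)^{2^t-1}.
\]
\end{lemma}

\subsection{Restoring the target and the noise}

We rescale the true iteration so that the target term always has coefficient one:
\begin{equation}\label{eqn:z}
z_0:=a_1+w_0,\qquad
z_{t+1}:=\frac{\hT(z_t,z_t)}{\inner{a_1,z_t}^2}=a_1+\frac{S(z_t,z_t)+E(z_t,z_t)}{\inner{a_1,z_t}^2}.
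\end{equation}
Up to a small error, this sequence is the target plus a multiple of the null orbit.

\begin{lemma}[Form of the iterates]\label{lem:track}
Suppose that \eqref{eqn:slice} and \eqref{eqn:incoherence} hold and that $\|E\|\le\alpha^2/L^2$. Then for all $t\ge0$, the vector $z_t$ is well defined and nonzero, and
\begin{equation}\label{eqn:track}
z_t=a_1+c_tw_t+r_t,\qquad\text{with}\quad 0<c_t\le2^{2^t-1}\quad\text{and}\quad\|r_t\|\le\frac1{4L}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:slice} and~\ref{lem:incoherence} and by \eqref{eqn:params}, both \eqref{eqn:slice} and \eqref{eqn:incoherence} hold except with probability $2d^{1-d}+6d^2e^{-L^2/4}\le d^{-\log d}$. Neither event involves $E$. On their intersection, Lemma~\ref{lem:track} and homogeneity show that $x_t$ is well defined and equals $\pm z_t/\|z_t\|$. Lemmas~\ref{lem:null} and~\ref{lem:track} give
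\[
\|z_t-a_1\|\le\frac{q^{2^t-1}}{\alpha}+\frac1{4L}.
\]
If $2^t-1\ge2/\beta$, then $q^{2^t-1}\le d^{-1/2}\le\sigma\le\alpha/L^4$, and so $\|z_t-a_1\|\le1/L$. Thus $a_1$ is within $1/L$ of the line spanned by $x_t$, which gives $|\inner{x_t,a_1}|\ge\inner{x_t,a_1}^2\ge1-L^{-2}$.
\end{proof}

\subsection{The conventions on initialization and rank}\label{sec:conventions}

Take unit weights, $E=0$, $k\le d^{1.5}$ and $d$ large. The proof of Lemma~\ref{lem:track} works for any $r_0$ with $\|r_0\|\le1/(4L)$. Apply it with $w_0=0$ and with $a_2$ as the target. It shows that, with high probability, every start proportional to $a_2+r$ with $\|r\|\le1/(4L)$ stays near $a_2$ forever.

The choice $r=a_1/(4L)$ gives a start whose correlation with $a_1$ is of order $1/\log d$. This exceeds $d^\beta\sqrt k/d$ for every fixed $\beta<1/4$, so $x_0$ cannot be allowed to depend arbitrarily on the other components.

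Next let $k=2$, and let $x_0$ be independent of $a_2$ with $\inner{x_0,a_1}=d^{1/4}\sqrt k/d$. Its correlation with $a_2$ is typically of order $d^{-1/2}$, which is much larger. The first step then lands in the neighborhood of $a_2$ described above. Hence $\max\{k,d\}$ cannot be replaced by $k$ for all ranks.

\section{Conclusion}

The convergence of overcomplete tensor power iteration from a weak initialization follows from one bound on slices and one quadratic recursion. Removing the target makes the dynamics contract, and the dependence of the iterates on the components can then be controlled one component at a time. We have not optimized the powers of $L$. It would be interesting to know which logarithmic factors are needed in \eqref{eqn:init}.

\appendix
\section*{Appendix}

\section{The Two Inductions}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
Define
\[
e_t:=\max_{i\in[k]}\Bigl(2^tL\sigma\,\|w_t^{[i]}\|+\|w_t-w_t^{[i]}\|\Bigr),
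\]
so that $e_0=L\sigma\|w_0\|\le\delta$. The term $i=1$ gives $L\sigma\|w_t\|\le e_t$. By \eqref{eqn:incoherence}, for every $i\in[k]$,
\[
|\inner{a_i,w_t}|\le|\inner{a_i,w_t^{[i]}}|+\|w_t-w_t^{[i]}\|\le e_t .
\]
Hence $e_t$ dominates all three quantities in the lemma. It suffices to prove $e_{t+1}\le7Le_t^2$, since this gives $7Le_t\le(7L\delta)^{2^t}$.

Fix $i$, and write $w=w_t$ and $v=w_t^{[i]}$. Let $g=\lambda_i\inner{a_i,v}^2a_i$ if $i\ge2$, and $g=0$ if $i=1$. Since $S$ is symmetric,
\[
w_{t+1}^{[i]}=S(v,v)-g,\qquad w_{t+1}-w_{t+1}^{[i]}=S(w+v,\,w-v)+g .
\]
We have $\|w\|_*\le e_t$ and $\|v\|_*\le\|w\|_*+\|w-v\|\le2e_t$. Also $|\inner{a_i,v}|\le e_t$, so $\|g\|$ is at most both $\kappa e_t\|v\|$ and $\kappa e_t^2$. Using \eqref{eqn:slice} and $\kappa\le L$,
\[
\|w_{t+1}^{[i]}\|\le3Le_t\,\|v\|,\qquad
\|w_{t+1}-w_{t+1}^{[i]}\|\le3Le_t\,\|w-v\|+Le_t^2 .
\]
Multiply the first bound by $2^{t+1}L\sigma$ and add the second. The result is at most
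\[
6Le_t\bigl(2^tL\sigma\|v\|+\|w-v\|\bigr)+Le_t^2\le7Le_t^2 .
\]
Taking the maximum over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
For $t=0$, take $c_0=1$ and $r_0=0$. Assume \eqref{eqn:track} at time $t$, and write $u=c_tw_t$ and $r=r_t$. By Lemma~\ref{lem:null} and $q<1$,
\[
\|u\|_*\le\delta,\qquad|\inner{a_1,u}|\le\delta,\qquad\|u\|\le1/\alpha .
\]
Therefore $\|z_t\|\le3/\alpha$ and $\inner{a_1,z_t}\ge1-\delta-\frac1{4L}\ge\frac34$. In particular $z_t\neq0$, the vector $z_{t+1}$ is well defined, and $h:=\inner{a_1,z_t}^{-2}\le2$.

Substitute $z_t=u+a_1+r$ into \eqref{eqn:z} and use $S(u,u)=c_t^2w_{t+1}$. This gives $z_{t+1}=a_1+c_{t+1}w_{t+1}+r_{t+1}$, where
\[
c_{t+1}:=hc_t^2\le2^{2^{t+1}-1}
\]
and
\[
r_{t+1}:=h\bigl[\,2S(u,a_1+r)+S(a_1,a_1+2r)+S(r,r)+E(z_t,z_t)\,\bigr].
\]
Apply \eqref{eqn:slice} to the first three terms, using $\|u\|_*\le\delta$, $\|a_1\|_*\le L\sigma\le\delta$ and $\|r\|_*\le\|r\|$ respectively. We obtain
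\[
\|r_{t+1}\|\le2\Bigl[L\delta\,(3+4\|r\|)+L\|r\|^2+\frac{9\|E\|}{\alpha^2}\Bigr]
\le2\Bigl[\frac4{L^2}+\frac1{16L}+\frac9{L^2}\Bigr]\le\frac1{4L},
\]
where the last step uses $L\ge208$.
\end{proof}

\section{The Two Concentration Lemmas}

\subsection{Norms of slices}

\begin{proof}[Proof of Lemma~\ref{lem:slice}]
Fix unit vectors $x,y,z$ and a level $m\ge\sigma$. For $j\ge2$, define
\[
\xi_j:=\lambda_j\inner{a_j,x}\inner{a_j,y}\inner{a_j,z}\,\mathbf 1\{|\inner{a_j,x}|\le m\}.
\]
These variables are independent. They are centered, because $\xi_j$ is an odd function of $a_j$. For an integer $p\ge2$, H\"older's inequality and \eqref{eqn:sphere} give
\[
\E|\xi_j|^p\le\kappa^pm^{p-2}\,\E\bigl[\inner{a_j,x}^2|\inner{a_j,y}|^p|\inner{a_j,z}|^p\bigr]
\le\kappa^pm^{p-2}\,\frac{(2p+1)!!}{d^{p+1}}
\le\kappa^pm^{p-2}\,\frac{3^p\,p!}{d^{p+1}} .
\]
Since $k\le\sigma^2d^2$, inequality \eqref{eqn:bernstein} applies with $V=18\kappa^2\sigma^2/d$ and $b=3\kappa m/d$. Take $s=13d\log d$. Except with probability $2d^{-13d}$,
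\begin{equation}\label{eqn:trunc}
\Bigl|\sum\nolimits_j\xi_j\Bigr|\le6\kappa\sigma\sqrt{13\log d}+39\kappa m\log d\le117\,\kappa m\log d .
\end{equation}

Let $\mathcal N$ be a $d^{-3}$-net of the unit sphere with $|\mathcal N|\le d^{4d}$. By a union bound, with probability at least $1-2d^{1-d}$, inequality \eqref{eqn:trunc} holds for all $x,y,z\in\mathcal N$ and all $m\in\{\sigma,2\sigma,\dotsc,d\sigma\}$. Assume this event.

A unit vector $x$ has $\sigma\le\|x\|_*\le1\le d\sigma$, so one of these levels satisfies $\|x\|_*\le m\le2\|x\|_*$. At that level every indicator equals one. Hence
\[
|S(x,y,z)|\le234\,\kappa\log d\cdot\|x\|_*\qquad\text{for all }x,y,z\in\mathcal N .
\]
Now let $x,y,z$ be arbitrary unit vectors, and round them to $x',y',z'\in\mathcal N$. Since $\|S\|\le\kappa k\le\kappa d^2$, rounding changes $S(x,y,z)$ by at most $3\kappa/d\le\kappa\sigma\le\kappa\|x\|_*$. Also $\|x'\|_*\le\|x\|_*+d^{-3}\le2\|x\|_*$. Therefore
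\[
|S(x,y,z)|\le(468\log d+1)\,\kappa\,\|x\|_*\le L\|x\|_* ,
\]
and \eqref{eqn:slice} follows by symmetry and homogeneity.
\end{proof}

\subsection{Correlation with an omitted component}

\begin{proof}[Proof of Lemma~\ref{lem:incoherence}]
Recall that $d\sigma^2\ge1$. By \eqref{eqn:sphere}, the bound $\|a_1\|_*\le L\sigma$ fails with probability at most $2ke^{-L^2/2}$.

For $i\ge2$, the vector $w_t^{[i]}$ is independent of $a_i$. So the bound for the pair $(i,t)$ fails with probability at most $2e^{-4^tL^2/2}$.

For $i=1$ we use rotation invariance. We may assume $w_0\ne0$, since otherwise $w_t=0$. Let $Q$ be an orthogonal map that fixes $w_0$. Replacing each $a_j$, $j\ge2$, by $Qa_j$ preserves their joint law and replaces $w_t$ by $Qw_t$. Hence the projection of $w_t$ onto $w_0^\perp$ has a spherically symmetric law in that subspace, and its length is at most $\|w_t\|$. The subspace contains $a_1$ and has dimension $d-1\ge d/2$. By \eqref{eqn:sphere}, the bound for the pair $(1,t)$ fails with probability at most $2e^{-4^tL^2/4}$.

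The total failure probability is at most $2ke^{-L^2/2}+k\sum_{t\ge0}2e^{-4^tL^2/4}\le6ke^{-L^2/4}$.
\end{proof}

\end{document}
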